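\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of the nonstandard uniform functional limit law
for multivariate empirical increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ independent observations on $\R^d$ with a common continuous
positive density, seen through windows of volume $h_n\sim c(\log n)/n$.
A theorem of Varron, extending one of Deheuvels and Mason, identifies the
almost sure limits of the rescaled increments of the empirical distribution
function as the window ranges over a compact set $H$. We give a short proof,
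based on Stirling's formula and on the boundedness of a positive
supermartingale. It needs no large deviation principle, no blocking argument
and no monotonicity of the bandwidths. One half of the theorem requires a
condition on $H$ that is missing from the original statement, and we
determine this condition exactly.
\end{abstract}

\section{Introduction and statement of the result}

Let $Z_1,Z_2,\ldots$ be independent random vectors of $\R^d$ with a common
law, whose restriction to an open set $O$ has a density $f$. Our standing
hypothesis is
\begin{itemize}
\item[] $(Hf)$\quad $f$ is a continuous map from $O$ to $(0,\infty)$.
\end{itemize}
We write $Q:=[0,1)^d$ and $[0,s]:=[0,s_1]\times\cdots\times[0,s_d]$. Lebesgue
measure is denoted by $\lambda$, the maximum norm of $\R^d$ by $|\cdot|$, and
the supremum norm of functions on $Q$ by $\|\cdot\|$. For positive bandwidths
$(h_n)_{n\ge1}$, the Erd\H{o}s--R\'enyi conditions, named after \cite{ER}, are
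\begin{itemize}
\item[] $(HVE1)$\quad $h_n<1$, $h_n\downarrow0$ and $nh_n\uparrow\infty$;
\item[] $(HVE2)$\quad $nh_n/\log n\to c\in(0,\infty)$.
\end{itemize}
Put $r_n:=h_n^{1/d}$ and $\ell_n(z):=cf(z)\log n$. The \emph{window} $z+r_nQ$
contains on average about $\ell_n(z)$ of the first $n$ observations. Their
positions are recorded by the functional increment
\[
\Delta_n(z,h_n,s):=\mu_{n,z}([0,s]),\quad s\in Q,\qquad\text{where}\quad
\mu_{n,z}:=\frac1{\ell_n(z)}\sum_{i=1}^n\delta_{(Z_i-z)/r_n}.
\]
(This is the normalisation used in the body of \cite{Varron}; the abstract of
that paper omits the factor $f(z)$.) The limits of these increments are
described through the convex function
\begin{equation}\label{h}
h(x):=x\log x-x+1=\sup_{u\in\mathbb{Q}}\,(ux-e^u+1),\qquad x\ge0,
\end{equation}
with $h(0)=1$. For $a>0$, let $\Gamma_a$ be the set of functions
$g(s)=\int_{[0,s]}g'\,d\lambda$ on $Q$, with $g'\ge0$ integrable, such that
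\[
I(g):=\int_Qh(g')\,d\lambda\le 1/a .
\]
The first result on this problem is due to Deheuvels and Mason \cite{DM}. We
quote it for comparison only.

\begin{theo}[Deheuvels, Mason, 1992]
Let the $Z_i$ be uniform on $[0,1]$, so that $d=1$ and $f=1$. Under $(HVE1)$
and $(HVE2)$, with probability one, the set
$\{\Delta_n(z,h_n,\cdot):0\le z\le1-h_n\}$ converges to $\Gamma_c$ in the
Hausdorff distance associated with $\|\cdot\|$.
\end{theo}

Varron \cite[Theorem 2]{Varron} extended this law to every dimension and every
density satisfying $(Hf)$, with $z$ ranging over a compact set $H\subset O$.
Our purpose is to give a short proof of that extension.

One definition is needed to state it. Let $H_b:=\{y\in H:f(y)<b\}$, and let
$N_n(b)$ be the largest number of pairwise disjoint windows $y+r_nQ$ with
$y\in H_b$. Call $z\in H$ \emph{thick} if
\[
N_n(b)=n^{1+o(1)}\qquad\text{for every }b>f(z).
\]
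Comparing volumes shows that $N_n(b)=O(1/h_n)\le n^{1+o(1)}$ always holds, and
the order $1/h_n$ is attained when $H_b$ contains a cube. Hence \emph{if $H$
is the closure of its interior, all its points are thick}.

\begin{theo}\label{main}
Assume $(Hf)$ and $(HVE2)$, and let $H\subset O$ be compact and nonempty. The
following statements hold on an event of probability one.
\begin{itemize}
\item[(i)] For every thick $z\in H$ and every $g\in\Gamma_{cf(z)}$,
\begin{equation}\label{inner}
\lim_{n\to\infty}\ \inf_{y\in H}\|\Delta_n(y,h_n,\cdot)-g\|=0 .
\end{equation}
\item[(ii)] $\displaystyle\lim_{n\to\infty}\ \sup_{z\in H}\
\inf_{g\in\Gamma_{cf(z)}}\|\Delta_n(z,h_n,\cdot)-g\|=0$.
\end{itemize}
\end{theo}

In \cite{Varron}, part (i) is asserted for all $z\in H$ as soon as $H$ has
nonempty interior. The proof there passes from interior points to the others
by continuity, which is legitimate when $H$ is the closure of its interior. In
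general the assertion can fail, and thickness is exactly what it needs.

\begin{propo}\label{sharp}
In the setting of Theorem \ref{main}, suppose that some point of $H$ is not
thick. Then there are $z\in H$ and $g\in\Gamma_{cf(z)}$ for which
\eqref{inner} fails almost surely.
\end{propo}

For example, if $f$ is the standard normal density and $H=[0,1]\cup\{2\}$, the
point $2$ is not thick. By Proposition \ref{sharp}, Theorem \ref{main}
contains the statement of \cite{Varron} in every case where that statement is
true. It also dispenses with $(HVE1)$.

The only earlier proof of the multivariate law that we know of is the one in
\cite{Varron}. It starts from a uniform large deviation principle in function
space, built on work of Arcones \cite{Arcones} and of Lynch and Sethuraman
\cite{LS}. (A functional large deviation principle also underlies the
fixed-location law of Maumy and Varron \cite{MV}.) The resulting bounds for
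part (ii) are not summable in $n$. One must therefore group the indices into
blocks, apply a maximal inequality, discretise $H$, and control the
oscillations in both location and bandwidth.

We replace these steps by a single one: we integrate an exponential
supermartingale over all locations and bandwidths. The integral is almost
surely bounded, and the parameters close to a given pair $(z,r_n)$ carry mass
$n^{-1+o(1)}$. This bounds linear statistics of $\mu_{n,z}$ for all $z$ and
$n$ at once. In both parts of the theorem the probabilistic estimates concern
only finitely many cell counts per window, and a deterministic inequality then
gives the supremum norm.

\begin{rem}
The ingredients have the following sources. Integrating supermartingales over
a parameter is the method of mixtures of Robbins and Siegmund \cite{RS}.
Recovering an entropy from linear statistics is the usual duality behind large
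deviation upper bounds \cite{DZ}, and the discretisation of $I$ on cells
appears in \cite{LS,Varron}. The closest relative of Proposition \ref{upper}
that we know is the strong law of McDiarmid and M\"uller
\cite[Theorem 1.8]{MM} for scan statistics with nonnegative weights; here the
weights must be allowed both signs. For part (i) we keep the disjoint windows
and the Poisson sample of \cite{DM,Varron}. We estimate point probabilities,
as is done for scan statistics \cite{Penrose,MM}, and return to a fixed sample
size by conditioning, as in \cite[\S5.4]{MU}. The proofs below rely only on
textbook facts, which are recalled where they are used.
\end{rem}

Two elementary estimates are collected in \S\ref{tools}. Parts (i) and (ii) of
Theorem \ref{main} are proved in \S\ref{parti} and \S\ref{partii}. The proof
of Proposition \ref{sharp}, which the theorem does not use, is in
\S\ref{necessity}.

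\section{Two elementary estimates}\label{tools}

\subsection{Approximation by histograms}

For $m\ge2$, cut $Q$ into $m^d$ half-open cubes of side $1/m$, called
\emph{cells}. Let $S_m$ be the finite-dimensional cone of nonnegative
functions on $Q$ that are constant on each cell, with the norm $\|\cdot\|_1$
of $L^1(Q)$. The \emph{histogram} $\mu^{(m)}\in S_m$ of a finite measure $\mu$
takes the value $\mu(A)/\lambda(A)$ on the cell $A$. We identify
$g\in\Gamma_a$ with the measure on $Q$ of density $g'$.

The functional $J(p):=\int_Qh(p)\,d\lambda$ is continuous on $S_m$. Since $h$
is convex and $h(1)=0$,
\begin{equation}\label{convex}
J(g^{(m)})\le I(g),\qquad
J(\theta p+1-\theta)\le\theta J(p)\quad(0\le\theta\le1).
\end{equation}

\begin{lem}\label{histo}
For every finite measure $\mu$ on $\R^d$ and every $g\in\Gamma_a$,
\[
\sup_{s\in Q}|\mu([0,s])-g(s)|\le\|\mu^{(m)}-g^{(m)}\|_1+\frac{1/a+d}{\log m}.
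\]
\end{lem}

\begin{proof}
Rounding the coordinates of $s$ gives unions of cells $U\subset[0,s]\subset V$
with $\lambda(V\setminus U)\le d/m$. On any union of cells, $\mu$ and $g$
differ by at most $\|\mu^{(m)}-g^{(m)}\|_1$. By monotonicity,
\[
|\mu([0,s])-g(s)|\le\|\mu^{(m)}-g^{(m)}\|_1+g(V\setminus U).
\]
Letting $u\to\log m$ in \eqref{h} gives $g'\log m\le h(g')+m$. Integrating
over $V\setminus U$, we get $g(V\setminus U)\log m\le I(g)+d$.
\end{proof}

\subsection{Local expectations}

For $z\in H$ and $n\ge3$, define a small box of locations and side lengths by
\[
B_n(z):=\{(y,r)\in\R^d\times(0,\infty):\
|y-z|\le r_n/\log n,\ |r-r_n|\le r_n/\log n\}.
\]

\begin{lem}\label{local}
Let $w$ be a bounded Borel function on $\R^d$ with bounded support. Uniformly
in $z\in H$ and $(y,r)\in B_n(z)$,
\[
n\,\E\,w\Big(\frac{Z_1-y}{r}\Big)=\ell_n(z)\Big(\int w\,d\lambda+o(1)\Big).
\]
\end{lem}

\begin{proof}
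For large $n$ the left side equals $nr^d\int w(x)f(y+rx)\,dx$, and
$nr^d\sim c\log n$. On a compact neighbourhood of $H$ in $O$, $f$ is uniformly
continuous and bounded away from zero. So $f(y+rx)/f(z)\to1$ uniformly, for
$x$ in the support of $w$.
\end{proof}

\section{Proof of part (i) of Theorem \ref{main}}\label{parti}

We show that any histogram of small enough entropy is realised, up to
rounding, in some window.

\begin{propo}\label{lower}
Let $p\in S_m$ and $b>0$ satisfy $cbJ(p)<1$ and $N_n(b)=n^{1+o(1)}$. Then
$\inf_{y\in H}\|\mu_{n,y}^{(m)}-p\|_1\to0$ almost surely.
\end{propo}

\begin{proof}
Choose $N_n(b)$ disjoint windows $y+r_nQ$ with $y\in H_b$. Call such a window
\emph{good} for a sample if, for each cell $A$, the set $y+r_nA$ contains
exactly $k_{y,A}:=\lfloor\ell_n(y)\int_Ap\,d\lambda\rfloor$ sample points. A
window that is good for $Z_1,\ldots,Z_n$ has
$\|\mu_{n,y}^{(m)}-p\|_1\le m^d/\ell_n(y)$. It is thus enough to show that,
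almost surely, there is one for all large $n$.

By Stirling's bound $k!\le e\sqrt k\,(k/e)^k$ for $k\ge1$, a Poisson variable
of mean $\nu>0$ takes the value $k\ge0$ with probability
\begin{equation}\label{stirling}
e^{-\nu}\frac{\nu^k}{k!}\ge\frac{e^{-\nu h(k/\nu)}}{e\sqrt{k+1}} .
\end{equation}
Consider first the sample $Z_1,\ldots,Z_{\eta_n}$, where $\eta_n$ is Poisson
of mean $n$ and independent of the $Z_i$. Its counts in the disjoint sets
$y+r_nA$ are independent Poisson variables. By Lemma \ref{local} their means
are $\nu_{y,A}=\ell_n(y)(\lambda(A)+o(1))$. So, uniformly in $y$, the ratio
$k_{y,A}/\nu_{y,A}$ tends to the value of $p$ on $A$, and
$k_{y,A}=O(\log n)$. Multiplying \eqref{stirling} over the cells, we see that
the windows are good independently, each with probability at least
\[
\exp\big(-\ell_n(y)(J(p)+o(1))\big)\ge n^{-cbJ(p)-o(1)} .
\]
Fix $0<\alpha<1-cbJ(p)$. As there are $n^{1+o(1)}$ windows, the probability
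that none is good is at most $\exp(-n^\alpha)$ for large $n$.

Now condition on $\eta_n=n$, an event of probability at least
$1/(e\sqrt{n+1})$ by \eqref{stirling}. The probability that no window is good
for $Z_1,\ldots,Z_n$ is therefore at most $e\sqrt{n+1}\exp(-n^\alpha)$. This
is summable, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[End of the proof of part (i)]
Work on an event of probability one on which the conclusion of Proposition
\ref{lower} holds for all $m$, all rational-valued $p\in S_m$ and all rational
$b$ that satisfy its hypotheses. Let $z$ be thick, $a:=cf(z)$,
$g\in\Gamma_a$, $m\ge2$ and $\e>0$. By \eqref{convex},
$aJ(\theta g^{(m)}+1-\theta)<1$ for $0\le\theta<1$. Taking $\theta$ close to
$1$ and using the continuity of $J$, we find a rational-valued $p\in S_m$ and
a rational $b>f(z)$ with
\[
\|p-g^{(m)}\|_1<\e,\qquad cbJ(p)<1 .
\]
Since $z$ is thick, Proposition \ref{lower} applies to $p$ and $b$. Lemma
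\ref{histo} then gives
\[
\limsup_{n\to\infty}\ \inf_{y\in H}\|\Delta_n(y,h_n,\cdot)-g\|
\le\e+\frac{1/a+d}{\log m}.
\]
Let $\e\to0$ and $m\to\infty$.
\end{proof}

\section{Proof of part (ii) of Theorem \ref{main}}\label{partii}

Write $\Lambda(\varphi):=\int_{\R^d}(e^\varphi-1)\,d\lambda$. The next
proposition is the only probabilistic step in this section.

\begin{propo}\label{upper}
Let $m\ge2$, and let $\varphi:\R^d\to\R$ be constant on each cell and zero
outside $Q$. Almost surely,
\begin{equation}\label{linear}
\limsup_{n\to\infty}\ \sup_{z\in H}\
cf(z)\Big(\int\varphi\,d\mu_{n,z}-\Lambda(\varphi)\Big)\le1 .
\end{equation}
\end{propo}

\begin{proof}
We first enlarge $\varphi$, so as to absorb small shifts and dilations. For
$\delta\in\{1/2,1/3,\ldots\}$ put
\[
\psi(x):=\sup\{\varphi(tx+v):\ |t-1|<\delta,\ |v|<\delta\}.
\]
This function is lower semicontinuous, is bounded by $\max|\varphi|$ in
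absolute value, and vanishes for $|x|\ge3$. As $\delta\to0$ it tends to
$\varphi$ off the boundaries of the cells, so
$\Lambda(\psi)\to\Lambda(\varphi)$ by dominated convergence. Since $f$ is
bounded on $H$, it suffices to fix $\delta$ and prove \eqref{linear} with
$\Lambda(\psi)$ in place of $\Lambda(\varphi)$.

For $y\in\R^d$ and $r>0$, let $\kappa(y,r):=\E\,e^{\psi((Z_1-y)/r)}-1$ and
\[
L_n(y,r):=\prod_{i=1}^n
\exp\Big(\psi\Big(\frac{Z_i-y}{r}\Big)-\kappa(y,r)\Big).
\]
The factors are independent, with mean $(1+\kappa)e^{-\kappa}\le1$. Fix a
bounded open set $D\supset H$, and define
\[
M_n:=\int L_n\,d\pi,\qquad\text{where}\quad
\pi(dy,dr):=\frac{dy\,dr}{r(\log r)^2}\quad\text{on }D\times(0,1/2).
\]
The measure $\pi$ is finite. By Tonelli's theorem $(M_n)_{n\ge0}$ is a
positive supermartingale with $M_0<\infty$. Such a process converges almost
surely to a finite limit, so $\sup_nM_n<\infty$ almost surely.

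We now bound $M_n$ from below by integrating over $B_n(z)$ only. The error
terms below are deterministic and uniform in $z\in H$. For large $n$, the box
$B_n(z)$ lies in $D\times(0,1/2)$, and since $r_n^d=h_n=n^{-1+o(1)}$,
\[
\pi(B_n(z))\sim\frac{(2r_n/\log n)^{d+1}}{r_n(\log r_n)^2}=n^{-1+o(1)} .
\]
Let $(y,r)\in B_n(z)$. Once $1/\log n<\delta$, we may take $t=r/r_n$ and
$v=(y-z)/r_n$ in the definition of $\psi$, which gives
\[
\sum_{i=1}^n\psi\Big(\frac{Z_i-y}{r}\Big)\ge
\sum_{i=1}^n\varphi\Big(\frac{Z_i-z}{r_n}\Big)
=\ell_n(z)\int\varphi\,d\mu_{n,z}.
\]
Also $n\kappa(y,r)=\ell_n(z)(\Lambda(\psi)+o(1))$, by Lemma \ref{local} with
$w=e^\psi-1$. Hence, for all $z\in H$ simultaneously,
\[
\frac{\log M_n}{\log n}\ge
-1+cf(z)\Big(\int\varphi\,d\mu_{n,z}-\Lambda(\psi)\Big)-o(1).
\]
The left side almost surely has upper limit at most $0$, and the proposition
follows.
\end{proof}

\begin{proof}[End of the proof of part (ii)]
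Almost surely, \eqref{linear} holds for all $m$ and all rational-valued
$\varphi$. Suppose that (ii) fails at such an outcome. Then there are $\e>0$
and, for $n$ in a subsequence, points $z_n\in H$ with
\begin{equation}\label{far}
\|\Delta_n(z_n,h_n,\cdot)-g\|>\e\qquad\text{for all }g\in\Gamma_{cf(z_n)} .
\end{equation}
Put $a:=c\min_Hf$, and fix $m$ with $(1/a+d)/\log m<\e$. By \eqref{linear}
with $\varphi=1_Q$, the masses $\mu_{n,z_n}(Q)$ are bounded. Along a further
subsequence, therefore, $z_n\to z\in H$ and $\mu_{n,z_n}^{(m)}\to p\in S_m$.
Passing to the limit in \eqref{linear} yields
\[
\int_Q(\varphi p-e^\varphi+1)\,d\lambda\le\frac1{cf(z)}
\]
whenever $\varphi$ is a rational constant on each cell. By \eqref{h}, taking
the supremum cell by cell gives $J(p)\le1/(cf(z))$.

Let $\theta_n:=\min\{1,f(z)/f(z_n)\}$, and let $g_n$ have density
$\theta_np+1-\theta_n$. Then $g_n\in\Gamma_{cf(z_n)}\subset\Gamma_a$ by
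\eqref{convex}, and $g_n^{(m)}\to p$ because $\theta_n\to1$. By Lemma
\ref{histo},
\[
\|\Delta_n(z_n,h_n,\cdot)-g_n\|\le o(1)+\frac{1/a+d}{\log m}
\]
along the subsequence. This contradicts \eqref{far} and completes the proof of
Theorem \ref{main}.
\end{proof}

\section{Proof of Proposition \ref{sharp}}\label{necessity}

If some point is not thick, there are $b>\min_Hf$, $\gamma\in(0,1)$ and an
infinite set $\mathcal N$ of integers such that $N_n(b)\le n^\gamma$ for
$n\in\mathcal N$. Let $z$ minimise $f$ on $H$, and put $a:=cf(z)<cb$. On
$[1,\infty)$ the function $h$ increases continuously from $0$ to $\infty$. We
can thus choose $1<t_1<t_2<t$ and $\delta>0$ with
\[
ah(t)=1,\qquad ah(t_1)>\gamma,\qquad cb\,h(t_1)>1,\qquad
(1+\delta)^dt_1<t_2 .
\]
The function $g(s):=t\,s_1\cdots s_d$ belongs to $\Gamma_{cf(z)}$. Letting
$s\uparrow(1,\ldots,1)$ gives
$\|\Delta_n(y,h_n,\cdot)-g\|\ge t-\mu_{n,y}(Q)$. So it suffices to show that,
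almost surely, $\sup_{y\in H}\mu_{n,y}(Q)\le t_2$ for infinitely many $n$.

If $y\in H\setminus H_b$, every $\tilde g\in\Gamma_{cf(y)}$ satisfies
$h(\tilde g(Q))\le I(\tilde g)\le1/(cb)<h(t_1)$ by Jensen's inequality, whence
$\tilde g(Q)<t_1$. By part (ii) of Theorem \ref{main}, almost surely, for all
large $n$ we have $\mu_{n,y}(Q)\le t_2$ throughout $H\setminus H_b$.

To treat $H_b$, let $n\in\mathcal N$ and take a family of $N_n(b)$ disjoint
windows $y+r_nQ$ with corners $y\in H_b$. By maximality, each point of $H_b$
is within distance $r_n$ of one of these corners. Hence $H_b$ meets only
$O(n^\gamma)$ cubes $q+\delta r_nQ$ with $q\in\delta r_n\mathbb{Z}^d$. For
such a cube, let $X_q$ count the indices $i\le n$ with
$Z_i\in q+(1+\delta)r_nQ$, and let $\nu_q:=\E X_q$. For $y\in H_b$ in the
cube we have $\ell_n(y)\mu_{n,y}(Q)\le X_q$, while
$\nu_q\sim(1+\delta)^d\ell_n(y)$ uniformly, by $(Hf)$ and $(HVE2)$. Thus, for
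large $n$,
\[
\nu_q\ge a\log n\qquad\text{and}\qquad t_1\nu_q\le t_2\ell_n(y).
\]
Chernoff's bound for the binomial variable $X_q$ reads
\[
\mathbb{P}(X_q\ge t_1\nu_q)\le e^{-\nu_qh(t_1)}\le n^{-ah(t_1)} .
\]
Since $ah(t_1)>\gamma$, the event that $X_q<t_1\nu_q$ for all these cubes has
probability tending to one along $\mathcal N$. It therefore occurs infinitely
often, almost surely. On this event $\mu_{n,y}(Q)\le t_2$ throughout $H_b$,
which finishes the proof. \qed

\end{document}
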